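# A Classification of Lossless Scores for Hierarchical Attention Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Medical ontologies arrange clinical concepts in directed acyclic graphs. Hierarchical Attention Propagation (HAP) embeds such a graph with one bottom-up and one top-down round of attention. Its guarantee that a single embedding determines the whole ontology rests on a specially constructed score function and on an extra recoding step that the model does not perform. In this paper, we ask which scores make the unmodified model lossless, and we answer the question for real-analytic scores. The bottom-up round loses information exactly when its attention is uniform up to a projective change of coordinates. On $\mathbb R^d$, only uniform attention fails. With any other score and random basic embeddings, the root embedding almost surely distinguishes all finite ontologies at once, even for $d=1$. Every non-uniform top-down score passes this property to every node, at all but countably many scales. In particular, one tanh unit per round is enough.

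**KEYWORDS:** attention mechanism, medical ontology, identifiability, functional equations

## 1 INTRODUCTION

Healthcare prediction models often draw on an ontology that groups medical codes into increasingly general categories. Gram [5] represents a code by attending to its ancestors. Zhang, King, Avidan and Chen [15] observed that this forgets the order of the ancestors. They proposed Hierarchical Attention Propagation (HAP), in which every node attends first to its children and then to its parents.

Their main theoretical claim is that HAP is **lossless**, meaning that the ontology can be recovered from any one embedding. They prove this under the assumption that every update is injective, and they construct a score for which one update is injective on rational inputs.

This leaves two gaps. Firstly, the outputs of that update are irrational, so the construction can be iterated only by recoding them after each level. The implemented model has no such step. Secondly, the score is built from an enumeration of all pairs of inputs. A neural network can approximate it, but approximation alone says nothing about a given set of network weights.

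It is therefore natural to ask **which scores make HAP lossless as it stands**. Each update is only a weighted average, with no value matrix and no activation after it. The same score is used at every node, so its effects at different levels might cancel.

In this paper, we show that for analytic scores $f$ there is just one obstruction. The bottom-up round fails if

$$f(x,y)=\varphi(x)-\log\lambda(y)$$

for a positive affine function $\lambda$. For **every other** score, almost every choice of basic embeddings gives different root embeddings to all finite ontologies (Theorem 5). The decoder need not know the root, the levels, or which concepts occur, and a concept may have any number of parents. We then extend the conclusion from the root to every node (Theorem 6).

Recent injectivity theorems for analytic networks hold for almost all weights [2, 4, 12], and do not say which weights are exceptional. Theorem 5 applies to each individual score and describes the exceptions completely.

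## 2 PRELIMINARIES

### 2.1 Notations

We fix a countable vocabulary. As in [15], it is divided into *leaf codes* and *categories*, and we assume there are at least three of each. An *ontology* $G$ is a finite directed acyclic graph (DAG) on part of the vocabulary, with edges from parents to children, such that:

- every node is reachable from a single root;
- a node has no children exactly when it is a leaf code;
- no child of a node is a descendant of another child of that node.

The last condition says that no edge is implied by the others. It holds whenever edges join consecutive levels. Two ontologies are equal if they have the same named nodes and the same edges. We write $G_v$ for the ontology formed by $v$ and its descendants, and $k_v$ for the number of children of $v$.

Embeddings lie in a nonempty open convex set $\Omega\subseteq\mathbb R^d$. Each concept $v$ has a basic embedding $e_v\in\Omega$. "Almost surely" refers to independent basic embeddings, each with a density on $\Omega$.

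We use the following standard fact [11]: a real-analytic function on a connected open set either vanishes identically or has a zero set of measure zero.

### 2.2 HAP for medical ontology embedding

A *score* is a real-analytic function $f:\Omega\times\Omega\to\mathbb R$. Its *kernel* is $w(x,y)=\exp(f(x,y)-f(x,x))$, so $w(x,x)=1$. Softmax attention from $x$ over itself and $y_1,\dots,y_k$ returns

$$M_f(x;y_1,\dots,y_k)=\frac{x+\sum_i w(x,y_i)\,y_i}{1+\sum_i w(x,y_i)}. \tag{1}$$

HAP uses a bottom-up score $f$ and a top-down score $f^\downarrow$. It computes

$$h_v=M_f\big(e_v;(h_c)_{c\text{ child of }v}\big),\qquad g_v=M_{f^\downarrow}\big(h_v;(g_u)_{u\text{ parent of }v}\big). \tag{2}$$

The $g_v$ are the final embeddings. At the root $r$ we have $g_r=h_r$, and we denote this analytic function of the basic embeddings by $F_G(e)$. Thus $h_v=F_{G_v}(e)$. We abbreviate $M_f$ to $M$.

We call the model **lossless** if, almost surely, no vector occurs as a final embedding in two different ontologies. In that case, anyone who knows the scores and the basic embeddings can determine $G$ from any single $g_v$.

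## 3 METHODOLOGY

Our approach is to recover $G$ from the Taylor series of $F_G$ at a point where all basic embeddings coincide. In this section, we choose that point and compute the first two nonzero terms.

We call a score *uniform* if $w\equiv1$. We call it *flat* if

$$w(x,y)=\lambda(x)/\lambda(y) \tag{3}$$

for an affine function $\lambda$ that is positive on $\Omega$. A positive affine function on $\mathbb R^d$ is constant, so the two notions agree when $\Omega=\mathbb R^d$.

Flat scores arise from a change of coordinates. Take any positive affine $\lambda$ and any $o\in\Omega$, and put $\pi(y)=(y-o)/\lambda(y)$. This projective map is injective. Since affine maps commute with weighted averages,

$$\pi\big(M(x;y_1,\dots,y_k)\big)=\frac{\pi(x)+\sum_i\tilde w_i\,\pi(y_i)}{1+\sum_i\tilde w_i},\qquad \tilde w_i=w(x,y_i)\frac{\lambda(y_i)}{\lambda(x)}. \tag{4}$$

Hence HAP in the new coordinates is again HAP, with a modified kernel. Flat scores are those that can be made uniform in this way.

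An identity $F_G\equiv F_{G'}$ survives such a change. It also survives restriction of all embeddings to a line segment, because averaging never leaves the segment. These two operations give the following normal form.

**Lemma 1.** *Suppose $f$ is not flat. After restricting to a line segment and changing coordinates as in (4), the kernel is defined for scalars near $0$ and satisfies*

$$w(x,y)=1+q(x,y)+\text{terms of higher degree},$$

*where $q$ is a nonzero homogeneous polynomial of degree $j$, of one of the forms*

$$q=\beta(y^2-x^2)+\alpha x(y-x)\quad(j=2),\qquad\text{or}\qquad q=\beta(y-x)^j\quad(j\ge3). \tag{5}$$

*Proof.* We first find a line on which $w$ is not flat. Suppose it is flat on every line. Then $w(x,y)w(y,x)=1$. Moreover, $1/w(x,\cdot)$ is affine along every line through $x$, so it equals its first-order Taylor polynomial at $x$. Thus $1/w$ is affine in $y$, and $w$ is affine in $x$.

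Let $\phi=\log w$, and let $\partial_1,\partial_2$ be any directional derivatives in $x$ and $y$, respectively. Then

$$\partial_1^2\phi=-(\partial_1\phi)^2,\qquad \partial_2^2\phi=(\partial_2\phi)^2.$$

For $\mu=\partial_1\partial_2\phi$, these give $\partial_1\mu=-2\mu\,\partial_1\phi$ and $\partial_2\mu=2\mu\,\partial_2\phi$. Hence

$$0=\partial_1\partial_2\mu-\partial_2\partial_1\mu=4\mu^2.$$

All mixed derivatives of $\phi$ therefore vanish. For any fixed $o$, we get $w(x,y)=w(x,o)w(o,y)=w(x,o)/w(y,o)$. This is flat, a contradiction.

Now restrict to a line on which $w$ is not flat. It is not flat on any subinterval either, since the identity $w(x,y)\lambda(y)=\lambda(x)$ would extend analytically. Write

$$w(x,y)=1+a(x)(y-x)+O\big((y-x)^2\big).$$

Near a point $o$, apply (4) with $\lambda(y)=1-a(o)(y-o)$. The new coefficient $\tilde a$ satisfies $\tilde a(\pi(x))\pi'(x)=a(x)-a(o)/\lambda(x)$. Therefore

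$$\tilde a(0)=0,\qquad \tilde a'(0)=a'(o)-a(o)^2.$$

After one such change we may assume $a(0)=0$. There are two cases.

If $a\not\equiv0$, then $a'(o)\ne a(o)^2$ at some point $o$, because the only solution of $a'=a^2$ with $a(0)=0$ is zero. Change coordinates at that point. The new kernel has no linear term and a nonzero quadratic term. That term vanishes on $x=y$, so it has the first form in (5).

If $a\equiv0$, then $w=1+b(x)(y-x)^j+O((y-x)^{j+1})$ for some $j\ge2$ and $b\not\equiv0$. Translate a point where $b\neq0$ to the origin. This gives the first form when $j=2$ and the second otherwise. □

We now expand $F_G$ in these coordinates. Consider the random walk that, at node $v$, chooses uniformly among $k_v+1$ options: stop, or move to one of the children. Let $L_v(e)$ be the expected basic embedding at the stopping node when the walk starts at $v$. Let $p_v>0$ be the probability that the walk from the root $r$ stops at $v$. Then

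$$L_r=\sum_v p_ve_v,\qquad p_r=\frac1{k_r+1},$$

and the walk from the root visits $v$ with probability $(k_v+1)p_v$.

If $m$ is the arithmetic mean of $x,y_1,\dots,y_k$, then (1) gives

$$M(x;y_1,\dots,y_k)=m+\frac1{k+1}\sum_i q(x,y_i)(y_i-m)+\text{terms of degree}>j+1.$$

By induction from the leaves, $F_G=L_r+P_G+{}$terms of degree greater than $j+1$, where

$$P_G(e)=\sum_v p_v\sum_{c\text{ child of }v}q(e_v,L_c)\,(L_c-L_v). \tag{6}$$

## 4 THEORETICAL ANALYSIS

Firstly, we give one pair of trees that defeats every flat score.

**Proposition 2.** *If $f$ is flat, then HAP is **not** lossless, whatever the top-down score.*

*Proof.* Let the root $r$ have children $u,v,c_0$. In $G$, add the edges $u\to c_1$ and $v\to c_2$. In $G'$, add $u\to c_2$ and $v\to c_1$ instead. Here $c_0,c_1,c_2$ are leaf codes.

By (4), in suitable coordinates every bottom-up update is an arithmetic mean. Both root embeddings then give weight $1/4$ to each of $r,c_0$ and weight $1/8$ to each of $u,v,c_1,c_2$. So the roots have the same embedding for all $e$. By (2), the leaf $c_0$ also has the same final embedding in both trees. □

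Next, we prove that nothing else fails. We need two lemmas, both stated for a kernel in the normal form of Lemma 1.

The first lemma identifies the root. The linear term alone cannot do this. For example, let $r$ have four children, each with the single child $r'$, and let $r'$ have one leaf child. Then $p_r=p_{r'}=1/5$, so exchanging $r$ and $r'$ preserves the linear term.

**Lemma 3.** *If $F_G\equiv F_{G'}$, then $G$ and $G'$ have the same root.*

*Proof.* The linear terms show that the two ontologies have the same nodes and the same probabilities $p_v$. We also have $P_G=P_{G'}$. Suppose their roots $r$ and $r'$ differ, and put $p=p_r$ and $p'=p_{r'}$. Then $r$ is a category, so it has a child in $G'$. Let $\eta\le1/2$ be the probability that the walk in $G'$ stops at $r$, given that it arrives there.

We first evaluate (6) at $e_r=1$, with all other entries zero. In $G$, only the root contributes, and the value is $-q(1,0)\,p(1-p)$.

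In $G'$, run the walk from $r'$ and let $X_t$ be the value of $L_v(e)$ at its current node $v$. Freeze $X_t$ at $0$ if the walk stops before reaching $r$, and at $\eta$ once it reaches $r$. This is a martingale in $[0,\eta]$. It starts at $p$ and ends in $\{0,\eta\}$ after boundedly many steps. With $\Delta_t=X_{t+1}-X_t$, define

$$V=\mathbb E\Delta_0^2,\qquad A=\mathbb E\sum_t\Delta_t^2=p(\eta-p),$$

$$B=\mathbb E\sum_tX_{t+1}^j\Delta_t=\mathbb E\sum_t(X_{t+1}^j-X_t^j)\Delta_t.$$

The walk may stop immediately, so $A\ge V>0$. In (6), the node $r$ contributes $-q(1,0)\,p(1-\eta)$ and its descendants contribute zero. The remaining nodes together contribute $q(0,1)B$. Comparing with $G$ gives

$$q(1,0)A+q(0,1)B=0. \tag{7}$$

If $j\ge3$, then (5) and (7) give $|B|=A$. But $0\le B\le j\eta^{j-1}A\le\frac34A$, a contradiction.

Now let $j=2$. Then (7) reads $(\alpha+\beta)A=\beta B$, so $\beta\neq0$. Apply the identity $z^3-y^3-3y^2(z-y)=(z+2y)(z-y)^2$ along the martingale to get

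$$\mathbb E\sum_t(X_{t+1}+2X_t)\Delta_t^2=p\eta^2-p^3=(\eta+p)A.$$

Since $X_{t+1}+X_t\le\frac12(\eta+X_{t+1}+2X_t)$, it follows that $B\le(\eta+p/2)A$. Therefore

$$-\frac\alpha\beta=1-\frac BA\ \ge\ \frac{1-p}2. \tag{8}$$

A second coefficient gives the opposite inequality. Set $e_r=a$, $e_{r'}=b$, and all other entries to zero. We compute the coefficient of $a^2b$ in (6).

In $G$, the variable $a$ occurs only in the root term. The children of the root have $L_c=y_cb$ for constants $y_c$, with $p\sum_cy_c=p'$ and $pk_r=1-p$. The coefficient is

$$p\sum_c\big[-(\alpha+\beta)(y_c-p')-\alpha py_c\big]=-(2\alpha+\beta)pp'.$$

In $G'$, the variable $b$ occurs only in the root term. The children of the root have $L_c=z_ca$, with $p'\sum_cz_c=\mathbb EX_1=p$ and $p'\sum_cz_c^2=\mathbb EX_1^2=V+p^2$. The coefficient is

$$p'\sum_c\big[\alpha z_c(z_c-p)-\beta p'z_c^2\big]=\alpha V-\beta p'(V+p^2).$$

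Equating the two and using $V>0$, we obtain

$$-\frac\alpha\beta=\frac{p'(p-p^2-V)}{2pp'+V}\ <\ \frac{1-p}2.$$

This contradicts (8). □

The second lemma says that the effect of several children on their parent cannot be summarized by one number. Fix $k\geq2$, write $Y=(y_1,\dots,y_k)$, and put $\bar M(x,y)=M(x;y,\dots,y)$. Since $\partial_y\bar M(0,0)=k/(k+1)\ne0$, the equation

$$\bar M(0,N(Y))=M(0;Y) \tag{9}$$

defines an analytic function $N$ near $0$. It is symmetric and satisfies $N(y,\dots,y)=y$, so its linear part is the arithmetic mean.

**Lemma 4.** *For every $k\ge2$, the function $M(x;Y)-\bar M(x,N(Y))$ is not identically zero near the origin.*

*Proof.* Suppose it is. We will derive $w\equiv1$, which contradicts $q\ne0$.

*Step 1: choice of parameter.* By symmetry,

$$N(y+t,y-t,y,\dots,y)=y+\gamma(y)t^2+O(t^4)$$

for an analytic function $\gamma$. Let $y(\theta)$ solve $y''=-k\gamma(y)(y')^2$ with $y(0)=0$ and $y'(0)=1$. This choice cancels the quadratic term, so that

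$$N\big(y(\theta+t),y(\theta-t),y(\theta),\dots,y(\theta)\big)=y\big(\theta+\kappa(\theta)t^4+O(t^6)\big) \tag{10}$$

for some function $\kappa$. In the rest of this proof, primes denote derivatives in $\theta$.

Put $U(\theta)=(y(\theta),1)/\sqrt{y'(\theta)}\in\mathbb R^2$. Then $\det(U',U)=1$, so $U''=\nu U$ for an analytic function $\nu(\theta)$. Write $x=y(\xi)$, and define

$$\omega(\xi,\theta)=w(y(\xi),y(\theta))\sqrt{y'(\theta)/y'(\xi)},\qquad Z(\xi,\theta)=U(\xi)+k\,\omega(\xi,\theta)U(\theta).$$

By (1), $M(x;y(\theta_1),\dots,y(\theta_k))$ is the ratio of the two coordinates of $U(\xi)+\sum_i\omega(\xi,\theta_i)U(\theta_i)$. In particular, $\bar M(x,y(\theta))$ is the ratio of the coordinates of $Z$. Hence $\det(Z',Z)\ne0$ near the origin.

*Step 2: two differential conditions.* At the configuration in (10), the assumed identity says that two vectors are parallel:

$$\det\Big(Z+\frac{t^2}{k}Z''+\frac{t^4}{12k}Z^{(4)},\ Z+\kappa t^4Z'\Big)=O(t^6).$$

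The coefficient of $t^2$ gives $Z''=\rho Z$ for an analytic function $\rho(\xi,\theta)$. Then $Z^{(4)}=(\rho''+\rho^2)Z+2\rho'Z'$, and the coefficient of $t^4$ gives $\rho'=6k\kappa(\theta)$. Thus **$\rho'$ does not depend on $\xi$**.

*Step 3: solving for $\rho$.* Write $U(\xi)=C\,U(\theta)+S\,U'(\theta)$. Differentiation gives $C'=-\nu S$ and $S'=-C$. On the diagonal $\theta=\xi$, we have $C=\omega=1$ and $S=0$. In the basis $U',U$, the equation $Z''=\rho Z$ reads

$$2k\omega'=\rho S,\qquad k\omega''+k\nu\omega=\rho(C+k\omega). \tag{11}$$

Differentiate the first equation and eliminate $\omega''$ to get

$$\rho'S-3\rho C+2k(\nu-\rho)\omega=0. \tag{12}$$

Differentiate again and use (11). With $K=\rho''+4\rho\nu-\rho^2$, the result is

$$KS-4\rho'C+2k(\nu'-\rho')\omega=0. \tag{13}$$

On the diagonal, (12) gives $\rho=2k\nu/(2k+3)$, and (13) gives $\rho'=k\nu'/(k+2)$. By Step 2, the second formula also holds off the diagonal. Integrating it, and substituting it into (13), we obtain

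$$\rho(\xi,\theta)=\frac{k\,\nu(\theta)}{k+2}+\frac{k\,\nu(\xi)}{(k+2)(2k+3)},\qquad KS=4\rho'(C-\omega). \tag{14}$$

*Step 4: the function $\nu$ vanishes.* Put $s=\theta-\xi$. On the diagonal, $C'=\omega'=0$, $C''=\nu$, and $\omega''=-\nu/(2k+3)$. Hence

$$S=-s+O(s^2),\qquad C-\omega=\frac{k+2}{2k+3}\,\nu s^2+O(s^3).$$

The second equation in (14) now gives $K=-\frac{4k}{2k+3}\nu\nu's+O(s^2)$. So on the diagonal,

$$K=0,\qquad \partial_\xi K=\frac{4k\,\nu\nu'}{2k+3}.$$

We can also compute this derivative from the definition of $K$ and the first equation in (14). On the diagonal, this gives

$$\partial_\xi K=(4\nu-2\rho)\,\partial_\xi\rho=\frac{4k\,\nu\nu'}{2k+3}\cdot\frac{k+3}{(k+2)(2k+3)}.$$

The last factor is less than $1$. Therefore $\nu\nu'=0$, and $\nu$ is constant. Then $\rho=2k\nu/(2k+3)$ is constant too, and $K=\rho(4\nu-\rho)=0$ forces $\nu=\rho=0$.

By (11), $\omega\equiv1$. Also $U'$ is constant, so $\lambda(y)=\det(U',(y,1))$ is affine in $y$. The identity $\det(U',U)=1$ says that $\sqrt{y'(\theta)}=\lambda(y(\theta))$. Hence $w(x,y)=\lambda(x)/\lambda(y)$. Since $w$ has no linear term, $\lambda$ is constant and $w\equiv1$. □

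With these two lemmas, we can recover the ontology recursively.

**Theorem 5.** *For a score $f$, the following are equivalent:*

1. *$f$ is not flat.*
2. *For all ontologies $G,G'$, the identity $F_G\equiv F_{G'}$ implies $G=G'$.*
3. *Almost surely, all ontologies have distinct root embeddings.*

*Proof.* There are countably many pairs of ontologies, so statement 2 implies statement 3 by the fact on analytic zero sets. The example in Proposition 2 shows that statement 3 implies statement 1.

It remains to derive statement 2 from statement 1. Pass to the normal form of Lemma 1, suppose $F_G\equiv F_{G'}$, and use induction on the number of nodes.

By Lemma 3, the two ontologies have the same root $r$. Since $p_r=1/(k_r+1)$, it has the same number $k$ of children in both. Call them $c_1,\dots,c_k$ in $G$ and $c'_1,\dots,c'_k$ in $G'$. Put

$$Y(e)=\big(F_{G_{c_i}}(e)\big)_{i\le k},\qquad Y'(e)=\big(F_{G'_{c'_i}}(e)\big)_{i\le k}.$$

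Neither depends on $e_r$, so

$$M(x;Y(e))=M(x;Y'(e))\quad\text{for all }x\text{ and }e. \tag{15}$$

It suffices to show that $Y=Y'$ near $0$, after reordering the children. Analyticity and induction then give $G_{c_i}=G'_{c'_i}$ for every $i$, and hence $G=G'$.

For $k=0$ there is nothing to prove. For $k=1$, the claim follows because $y\mapsto M(0;y)$ is injective near $0$. Assume $k\ge2$.

*Step 1: two invariants.* By Lemma 4, we can fix $x$ so that $H(Y)=M(x;Y)-\bar M(x,N(Y))$ is not identically zero. By (9) and (15),

$$N(Y(e))=N(Y'(e)),\qquad H(Y(e))=H(Y'(e)). \tag{16}$$

Let $Q$ be the lowest nonzero homogeneous part of $H$. It is a symmetric polynomial that vanishes on constant vectors. We claim that the subspace

$$W=\Big\{z\in\mathbb R^k:\ \sum_iz_i=0\ \text{ and }\ z\cdot\nabla Q\equiv0\Big\}$$

is zero. It is invariant under permutations of coordinates. A nonzero $z\in W$ has two unequal coordinates. Subtracting the vector with those coordinates exchanged shows that $W$ contains a difference of two standard basis vectors. By symmetry it then contains every vector with sum zero. Thus $Q$ depends only on the sum of its arguments. Since $Q$ vanishes on constant vectors, $Q=0$, a contradiction.

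*Step 2: matching the linear parts.* Let $\Lambda,\Lambda'$ be the matrices of the linear parts of $Y,Y'$. They are nonnegative, and the support of each row is the node set of the corresponding sub-ontology.

No child is a descendant of a sibling. So column $c_i$ of $\Lambda$ is a positive multiple of the $i$-th standard basis vector, and likewise for column $c_i'$ of $\Lambda'$. In particular, both matrices have rank $k$. The lowest terms of (16) give

$$\mathbf 1^\top\Lambda=\mathbf 1^\top\Lambda',\qquad Q(\Lambda e)=Q(\Lambda'e).$$

Suppose $\Lambda'e_0=0$. Then $z=\Lambda e_0$ has sum zero, and $Q(\Lambda e+tz)=Q(\Lambda e)$ for all $e$ and $t$. Hence $z\in W=\{0\}$. The same argument works in the other direction, so $\Lambda$ and $\Lambda'$ have the same kernel. Therefore $\Lambda'=T\Lambda$ for an invertible matrix $T$.

The columns $c_i$ show that $T$ is nonnegative, and the columns $c_i'$ show that $T^{-1}$ is nonnegative. So $T$ maps the nonnegative orthant onto itself and permutes its extreme rays. Since $\mathbf 1^\top T=\mathbf 1^\top$, it is a permutation matrix. Reorder the children so that $\Lambda=\Lambda'$.

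*Step 3: matching all higher terms.* Suppose $Y\ne Y'$, and let $D=(D_1,\dots,D_k)$ be the lowest nonzero homogeneous part of $Y'-Y$. We have

$$H(Y')-H(Y)=\int_0^1\nabla H\big(Y+t(Y'-Y)\big)\,dt\cdot(Y'-Y),$$

and the same formula holds for $N$. Take the terms of degree $\deg D$ in the formula for $N$, and of degree $\deg Q-1+\deg D$ in the formula for $H$. By (16),

$$\sum_iD_i(e)=0,\qquad \nabla Q(\Lambda e)\cdot D(e)=0. \tag{17}$$

By Step 2, $G_{c_l}$ and $G'_{c'_l}$ have the same nodes. So $D_l$ does not depend on $e_{c_i}$ when $l\ne i$. By the first equation in (17), neither does $D_i$. Thus $D$ is independent of $e_{c_1},\dots,e_{c_k}$.

Now fix all other variables and vary these $k$. The vector $D(e)$ stays constant, while $\Lambda e$ ranges over all of $\mathbb R^k$. The polynomial identities (17) then give $D(e)\in W=\{0\}$. Hence $D=0$, a contradiction. □

Theorem 5 shows that the bottom-up round stores the entire ontology at the root. We now show that the top-down round delivers it to every node.

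**Theorem 6.** *Let $f$ be a score that is not flat, and let $f^\downarrow$ be a score that is not uniform. For all but countably many $\tau\in\mathbb R$, HAP with scores $f$ and $\tau f^\downarrow$ is lossless.*

*Proof.* Write $g_{G,v}(e,\tau)$ for the final embedding of $v$ in $G$. It is analytic in $(e,\tau)$. We first show that $g_{G,v}\equiv g_{G',v'}$ implies $G=G'$.

Choose $o$ such that $f^\downarrow(o,\cdot)$ is not constant. Let $r$ be the root of $G$, and set every basic embedding other than $e_r$ to $o$. Then $h_u=o$ for all $u\ne r$ in $G$. The map $e_r\mapsto h_r$ has derivative $I/(k_r+1)$ at $o$, so its image contains a neighborhood of $o$. We can therefore choose $e_r$ and a sign $\sigma$ such that

$$\sigma\big(f^\downarrow(h_u,h_r)-f^\downarrow(h_u,h_u)\big)>0\qquad\text{for every }u\neq r\text{ in }G.$$

These inequalities persist on an open set $O$ of basic embeddings. For $e\in O$, let $\sigma\tau\to+\infty$. By induction down the DAG, each non-root node's weight on itself tends to zero, and its final embedding tends to $h_r$. Thus $g_{G,v}(e,\tau)\to F_G(e)$.

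Now let $h'_a$ be the bottom-up embeddings in $G'$. At a constant assignment $e$, the map $(e_a)_{a\in G'}\mapsto(h'_a)_{a\in G'}$ has a block-triangular Jacobian with invertible diagonal blocks. Its image therefore contains an open set. Since $f^\downarrow$ is not uniform, none of the analytic functions

$$f^\downarrow(h'_u,h'_a)-f^\downarrow(h'_u,h'_b),\qquad a\ne b,$$

vanishes identically. For almost every $e$, all of them are nonzero.

For such an $e$, we claim that each final embedding in $G'$ tends to some $h'_a$. This holds at the root. At another node $u$, the inputs to the update are $h'_u$ and the parents' final embeddings, which tend to bottom-up embeddings by induction. Among these limits, a unique $h'_a$ maximizes $\sigma f^\downarrow(h'_u,\cdot)$. The attention concentrates on the inputs that tend to it, which proves the claim.

Consequently, for almost every $e\in O$, we have $F_G(e)=F_{G'_a}(e)$ for some $a\in G'$. One node $a$ works on a set of positive measure, so $F_G\equiv F_{G'_a}$. Theorem 5 gives $G=G'_a$. By symmetry, $G'$ is also a sub-ontology of $G$, so $G=G'$.

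Finally, fix $G\ne G'$ and nodes $v,v'$. We have shown that $g_{G,v}-g_{G',v'}$ is nonzero at some $(e_0,\tau_0)$. At $e=e_0$ it then vanishes for only countably many $\tau$. For every other $\tau$, it is nonzero for almost every $e$. A countable union over $G,G',v,v'$ completes the proof. □

## 5 EXAMPLES

### 5.1 Common scores

Table 1 applies Theorem 5 to several scores. The first row is the network used in [15].

**Table 1: Exact conditions for the root embedding to determine the ontology almost surely.**

| Score $f(x,y)$ | Domain | Condition |
|---|---|---|
| $u^\top\tanh(W_1x+W_2y+b)$ | $\mathbb R^d$ | $f$ depends on $y$ |
| The same, with one hidden unit | $\mathbb R^d$ | $u\ne0$ and $W_2\ne0$ |
| $x^\top Wy$ | $\mathbb R^d$ | $W\ne0$ |
| $-s\lVert x-y\rVert^2$ | $\mathbb R^d$ | $s\neq0$ |
| $s\log y$ | $(0,\infty)$ | $s\notin\{0,-1\}$ |

For instance, scalar embeddings with bottom-up score $\tanh y$ and top-down score $\tau\tanh y$ are lossless for all but countably many $\tau$. More generally, take any trained HAP model in which neither score is uniform. It almost surely becomes lossless after an arbitrarily small continuous random perturbation of the basic embeddings and of the top-down scale. The bottom-up weights need no perturbation.

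In the last row, the two exceptions are the arithmetic and harmonic means. The harmonic mean shows that, on a proper domain, attention can be non-uniform and still lose information.

### 5.2 Necessity of the assumptions

- **Random embeddings.** Merely distinct embeddings are not enough, for any score. Suppose $e_r\ne e_c$ and $e_{c'}=M(e_r;e_c)$. These three vectors are distinct, yet adding the leaf $c'$ under the root of $r\to c$ leaves the root embedding unchanged.
- **Analyticity.** A smooth non-flat score can be uniform on an open ball. The collision of Proposition 2 then occurs whenever the six embeddings lie in that ball.
- **Leaf codes and categories.** If $f$ depends only on $y$, then (1) is symmetric in all its arguments. Without the distinction between leaf codes and categories, $u\to v$ and $v\to u$ would have the same root embedding.

## 6 RELATED WORK

The reconstruction property and the recursive way of approaching it are due to Zhang et al. [15]. Zhang and Xie [16] study when a single attention aggregation must confuse two multisets. Our result does not rely on injective updates. For $k\ge1$, the map (1) sends $(k+1)d$ real coordinates continuously to $d$, so it is never injective on its domain.

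Analyticity has become a standard tool for proving that networks separate their inputs. Amir et al. [2] and Bravo et al. [4] show that scalar message passing matches the Weisfeiler–Leman test for generic weights. Kojelis and Lutz [8] obtain explicit rational weights, assuming Schanuel's conjecture. These models use sum aggregation together with nonlinear feature maps. Nikolaou et al. [12] prove that transformers are injective on prompts for almost all parameters. We borrow the zero-set argument from this line of work, and the scaling and hard-attention steps of Theorem 6 follow ideas in [4, 12]. Theorem 5 needs a different argument, because its score is fixed in advance and no weights can be adjusted to separate a given pair of inputs.

Recovering a network from the function it computes goes back at least to Fefferman [7]. Konda [9] studies the identifiability of parameters in normalized attention. Here the score is known and the unknown is the DAG. The random-walk description of the linear term is familiar from Xu et al. [14]. Step 2 of Theorem 5 uses the separability idea from nonnegative matrix factorization [6].

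For scalar scores that depend only on $y$, the update (1) is a Bajraktarević mean [3]. The collision in Proposition 2 is a form of bisymmetry, which Aczél [1] used to characterize quasi-arithmetic means. Losonczi [10] and Páles and Zakaria [13] study when such weighted means coincide with one another or with quasi-arithmetic means. Lemma 4 follows the method of differentiating along the diagonal used in [10]. Those works treat particular functional equations. Theorem 5 treats the identities arising from all pairs of ontologies at once, in every dimension, and with weights that may depend on the query.

## 7 CONCLUSION

In this paper, we have classified the analytic scores for which HAP's root embedding determines the ontology. The only failures are uniform attention and its projective images. For every other score, the unmodified model is lossless with random basic embeddings and any non-uniform top-down score at a generic scale.

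Like the original guarantee, these results concern exact arithmetic, and they provide neither a separation margin nor an efficient decoder. We also do not know whether the countably many top-down scales excluded in Theorem 6 need to be excluded.

## REFERENCES

[1] J. Aczél. 1948. On mean values. *Bulletin of the American Mathematical Society* 54, 392–400.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*.

[3] M. Bajraktarević. 1958. Sur une équation fonctionnelle aux valeurs moyennes. *Glasnik Matematičko-Fizički i Astronomski* 13, 243–248.

[4] C. Bravo, A. Kozachinskiy, and C. Rojas. 2024. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.

[5] E. Choi, M. T. Bahadori, L. Song, W. F. Stewart, and J. Sun. 2017. GRAM: Graph-based attention model for healthcare representation learning. In *KDD*, 787–795.

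[6] D. Donoho and V. Stodden. 2003. When does non-negative matrix factorization give a correct decomposition into parts? In *NeurIPS*.

[7] C. Fefferman. 1994. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

[8] D. Kojelis and C. Lutz. 2026. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993.

[9] P. V. Konda. 2026. The identifiability and observability of deep normalized attention. arXiv:2610.09620.

[10] L. Losonczi. 1999. Equality of two variable weighted means: reduction to differential equations. *Aequationes Mathematicae* 58, 223–241.

[11] B. S. Mityagin. 2020. The zero set of a real analytic function. *Mathematical Notes* 107, 529–530.

[12] G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, and E. Rodolà. 2025. Language models are injective and hence invertible. arXiv:2510.15511.

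[13] Z. Páles and A. Zakaria. 2019. On the equality of Bajraktarević means to quasi-arithmetic means. arXiv:1904.12612.

[14] K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. 2018. Representation learning on graphs with jumping knowledge networks. In *ICML*.

[15] M. Zhang, C. R. King, M. Avidan, and Y. Chen. 2020. Hierarchical attention propagation for healthcare representation learning. In *KDD*.

[16] S. Zhang and L. Xie. 2019. Improving attention mechanism in graph neural networks via cardinality preservation. arXiv:1907.02204.
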